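\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ru}{\overline{R}_n}
\newcommand{\Rl}{\underline{R}_n}
\biboptions{authoryear}
\begin{document}

\begin{frontmatter}
\title{A non-monotone critical dimension in model checking for heterogeneous
treatment effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of checking that a conditional average treatment effect
depends on only $p$ given covariates, when the propensity score has $d$ unknown
parameters and the baseline outcome regression is unrestricted. The alternatives
are $s$-H\"older functions of $k\ge 2p$ covariates. Outcomes are bounded, overlap
holds, and $d\le n^{1-\zeta}$ for some $\zeta>0$. The propensity model is
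identifiable and has smoothness $m>1$ in its parameter, with constants free of
$d$. We determine, up to a constant factor, the largest $d$ for which the
known-propensity separation rate $n^{-2s/(4s+k)}$ is attainable in every such
model. This critical dimension is not monotone in $s$. For $m=2$, as the
alternatives become more oscillating, it rises from $n^{2/3}$ to $n^{4/5}$, falls
to $n^{3/4}$, and rises again towards $n$. The fall comes from a lower bound in
which the treatment effect masks itself behind accidental confounding. For
$s\ge (m+1)k/(4m)$ we also obtain the worst-case minimax rate above the critical
dimension.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $D\in\{0,1\}$ be a treatment with potential outcomes $Y(0)$ and $Y(1)$, and
let $W=(X,Z)$ be covariates. We observe $n$ independent copies of $(Y,D,W)$, where
$Y=Y(D)$. The following conditions are imposed throughout, with $L$ a fixed
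constant.
\begin{itemize}
\item Assumption~1 (Unconfoundedness): $(Y(0),Y(1))\perp D\mid W$, and both
potential outcomes lie in $[-1,1]$.
\item Assumption~2 (Propensity model): $E(D\mid W)=\pi(W,r_0)$ for some
$r_0\in\Theta$. The open convex set $\Theta\subset R^d$ and the function $\pi$ are
known, and $1/L\le\pi(w,r)\le 1-1/L$.
\end{itemize}
\cite{zhou2020} proposed a test of
\begin{equation}\label{null}
H_0:\quad E[Y(1)-Y(0)\mid W]=E[Y(1)-Y(0)\mid X]\quad\text{almost surely}.
\end{equation}
They use no model for $E[Y(0)\mid W]$, and rely on a twice differentiable
propensity model with $d$ fixed. Their test is designed for both smooth and
oscillating alternatives, and estimating $r_0$ does not slow its rate. They leave
diverging dimension open. We ask how large $d$ can be before every test must pay
for not knowing $r_0$, and how the answer depends on the oscillation of the
alternative.

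Write $Z=(Z_1,Z_2)$ and $V=(X,Z_1)\in[0,1]^k$, where $X$ has dimension $p$ and
$k\ge\max(2p,1)$. The vector $V$ contains the candidate effect modifiers, and
$Z_2$ contains any number of further confounders. Put
\[
\tau(V)=E[Y(1)-Y(0)\mid V],\qquad g(X)=E[\tau(V)\mid X],\qquad
\Delta^2=E\{\tau(V)-g(X)\}^2 .
\]
Under $H_0$ we have $\Delta=0$. If $\tau$ is $s$-H\"older and $r_0$ is known, the
smallest detectable $\Delta$ has the classical order $\rho_n$, where
\[
\rho_n=n^{-2s/(4s+k)}=K_n^{1/4}n^{-1/2},\qquad K_n=n^{\kappa},\qquad
\kappa=\frac{2k}{4s+k}\in(0,2).
\]
Here $K_n$ is the number of bumps in the hardest alternative. Suppose that the
propensity model is identifiable and $m$-smooth in $r$, in the dimension-free
sense of Section~3, and that $d\le n^{1-\zeta}$. We prove that $\rho_n$ is
attainable in all such models if and only if
\begin{equation}\label{crit}
(d/n)^m\{d+\min(K_n,n)\}=O(K_n^{1/2}).
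\end{equation}
One might expect a slower target rate always to tolerate more nuisance
parameters. Condition (\ref{crit}) shows otherwise. For example, with $m=2$, $k=8$
and $d\asymp n^{0.79}$, the rate $\rho_n$ is attainable for $s=1$ and $s=3$, but
not for $s=2$ or $s=4$.

We now review the closest work. The rate $\rho_n$ goes back to \cite{ingster1993}.
See \cite{guerre2002} for specification testing and \cite{lundborg2024} for
significance testing with an observed response. Tests of effect heterogeneity
include \cite{crump2008} and the orthogonal-score tests of \cite{lu2026} and
\cite{lapenta2026}, all of which estimate outcome regressions. Minimax theory for
conditional effects, such as \cite{kennedy2024}, treats nuisance functions that
are smooth in $w$. Here neither nuisance function has any smoothness in $w$.

The closest results for growing $d$ concern a scalar target. For the average
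effect in a logistic model, plug-in weighting fails beyond $d\approx n^{1/2}$, and
bias correction reaches $d\approx n^{2/3}$ \citep{su2023,lin2024}. When only one
nuisance function can be learned, from a general class of complexity $d$,
balancing gives the optimal rate $n^{-1/2}+d/n$ \citep{gu2026}. For an $m$-smooth
functional of a Gaussian mean the rate is $n^{-1/2}+(d/n)^{m/2}$
\citep{nemirovski2000,kz2021}. These results do not determine what an omnibus test
can do, because such a test aggregates the biases of $K_n$ moments. To our
knowledge, (\ref{crit}) and its lack of monotonicity are new.

Our test adapts two known devices. One is Taylor expansion evaluated at
independent estimators \citep{nemirovski2000,kl2023}. The other is cross-sample
balancing with weights that do not use their own treatment indicators
\citep{wang2024,gu2026b}. The lower bounds use bumps in the parameter space
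\citep{nemirovski2000}, aligned nuisance perturbations \citep{robins2009} and soft
covering \citep{wyner1975}. The main new construction is the one behind
Proposition~\ref{p:kl}, which produces the term $\min(K_n,n)$ in (\ref{crit}).

Section~2 constructs the test. Section~3 gives its properties, the lower bound and
the critical dimension. Section~4 concludes, and all proofs are in the Appendix.

\section{The test statistic construction}

Let $\delta=(d/n)^{1/2}$ and $\ell=\lceil m\rceil-1$, and define
\begin{align}
\Ru&=\rho_n+\delta^{m+1}+\min\bigl\{\delta^m,\ (\delta^{2m}/n)^{s/(2s+k)}\bigr\},
\label{up}\\
\Rl&=\rho_n+\delta^{m+1}+\min\bigl\{\delta^m,\ (\delta^{2m}/n^3)^{s/(6s+2k)}\bigr\}.
\label{low}
\end{align}
Split the sample into a bounded number of folds of equal size $N\asymp n$. The
symbol $\PP_N$ denotes the average over a fold not used before. The constants
$j_*,C_1,C_2,C_3$ below are fixed in the Appendix. Steps~1--3 are written for the
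treated arm, with $a(w,r)=1/\pi(w,r)$. For the control arm, keep the same $\hat r$
and replace $(D,\pi)$ by $(1-D,1-\pi)$. We often suppress the argument $w$.

\medskip\noindent\textbf{Step 1 (Pilot).}
Let $\hat r$ minimize $\PP_N\{D-\pi(r)\}^2$ over a maximal $\delta$-separated
subset of $\Theta$. Put
\[
\hat a=a(\hat r),\quad b=\nabla a(\hat r),\quad
\Omega=(\PP_NDbb^\top)^{-1},\quad
Q(\theta)=\sum_{i=0}^{\ell}\frac1{i!}\nabla^ia(\hat r)[\theta,\dots,\theta].
\]
Derivatives are with respect to $r$, and the inverse of a singular matrix is taken
to be zero.

\medskip\noindent\textbf{Step 2 (Polynomial weights).}
Start from $\hat\vartheta_0=0$. Given the procedure defining $\hat\vartheta_j$,
run it $\ell$ times on disjoint folds, with the same pilot, to obtain
$\hat\vartheta_j^{(1)},\dots,\hat\vartheta_j^{(\ell)}$. Set
\[
\hat Q_j=\sum_{i=0}^{\ell}\frac1{i!}\nabla^ia(\hat r)
[\hat\vartheta_j^{(1)},\dots,\hat\vartheta_j^{(i)}],\qquad
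\hat\vartheta_{j+1}=\hat\vartheta_j^{(1)}+\Omega\,\PP_N\{b(1-D\hat Q_j)\}.
\]
The estimated inverse propensity score is $\hat A=\hat Q_{j_*}$.

\medskip\noindent\textbf{Step 3 (Balancing).}
Partition $[0,1]^k$ into $J$ congruent boxes $I$. Let $\phi=(\phi_I)_I$ be a
Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $s$,
with block $\phi_I$ supported on $I$. We also allow polynomials in $X$ only. In
either case $|\phi_I|^2\le CJ$. The aim is to estimate $\beta=E(\tau\phi)$.

Let $\delta_1=C_1\delta$. Let $\mathcal Z$ be the set of $z=(z_1,z_2)$ in the unit
ball of $R^{2d}$ with $\hat r+\delta_1z_1\in\Theta$, and put
\[
f_z=\delta^{-m}\{a(\hat r+\delta_1z_1)-Q(\delta_1z_1+\delta_1^mz_2)\}.
\]
Let $\mathcal Z_0=\{0\}$. For $1\le j\le\lceil\log_2n\rceil$, let $\mathcal Z_j$
be a maximal $2^{-j}$-separated subset of $\mathcal Z$, and define
\[
\mathcal F_j=\{2^j(f_z-f_{z'}):z\in\mathcal Z_j,\ z'\in\mathcal Z_{j-1},\
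|z-z'|\le3\cdot2^{-j}\}.
\]
Take two new folds with averages $\PP_1$ and $\PP_2$. For weights
$\gamma\in[-1,1]^N$ on the second fold, define
\[
\mathcal B_I(\gamma,f)=\PP_2(\gamma f\phi_I)-\PP_1(DYf\phi_I),\qquad
\sigma_I(f)=J(\PP_1+\PP_2)\{1_I(1+f^2)\}.
\]
If $J>n$, set $\hat\gamma=0$. Otherwise let $\hat\gamma$ minimize
\begin{equation}\label{bal}
\mathcal C(\gamma)=\max_j\max_{f\in\mathcal F_j}
\Bigl\{\frac1j\sum_{I:\,\sigma_I(f)\le2C_2}|\mathcal B_I(\gamma,f)|^2\Bigr\}^{1/2}.
\end{equation}
The second fold enters $\hat\gamma$ only through its covariates. Put
\[
\hat\beta^{\rm tr}=\PP_1(D\hat AY\phi)+\PP_2\{\hat\gamma\hat a(1-D\hat A)\phi\},
\]
and let $\hat\beta$ be $\hat\beta^{\rm tr}$ minus its control-arm analogue.

\medskip\noindent\textbf{Step 4 (The statistic).}
Let $1/h=\lceil\Ru^{\,-1/s}\rceil$. First apply Steps~2--3 to the basis $\phi_0$
of piecewise polynomials in $X$ on cubes of side $h$, which has $h^{-p}$ blocks.
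Call the result $\hat\beta_0$. Let $\hat g$ be the Lebesgue $L_2$ projection of
$\phi_0^\top(\PP_N\phi_0\phi_0^\top)^{-1}\hat\beta_0$ onto the convex set of
functions in the span of $\phi_0$ that are bounded by $2$.

Next apply Steps~2--3 twice, on new folds, to the full basis $\phi$ on the
$J=h^{-k}$ cubes of side $h$. Call the results $\hat\beta_1,\hat\beta_2$. With two
more folds, define
\[
T_n=\{\hat\beta_1-\PP_N(\hat g\phi)\}^\top\{\hat\beta_2-\PP_N'(\hat g\phi)\}.
\]
The test rejects when $T_n>C_3\Ru^2$.

\section{Asymptotic properties}

Fix $s>0$, $m>1$, $\zeta\in(0,1)$, $\alpha\in(0,1/2)$, and $t\ge4$ with
$t>2/\zeta$. Write $\|\cdot\|_2$ for the $L_2(P)$ norm and
$\|f\|_*=\operatorname{ess\,sup}\{E(|f|^t\mid V)\}^{1/t}$. The remaining
conditions are as follows.
\begin{itemize}
\item Assumption~3 (Distribution): the density of $V$ lies in $[1/L,L]$, and
$\tau$ has H\"older norm of order $s$ at most $L$.
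\item Assumption~4 (Identification): $\|\pi(r)-\pi(r')\|_2\ge|r-r'|/L$ for all
$r,r'\in\Theta$.
\item Assumption~5 (Smoothness): both $a=1/\pi$ and $a=1/(1-\pi)$ are $\ell$ times
continuously differentiable in $r$. For all $r,r'\in\Theta$, all unit vectors
$u_i$ and $1\le j\le\ell$,
\begin{gather*}
\|\nabla^ja(r)[u_1,\dots,u_j]\|_*\le L,\\
\|\{\nabla^\ell a(r)-\nabla^\ell a(r')\}[u_1,\dots,u_\ell]\|_*\le L|r-r'|^{m-\ell}.
\end{gather*}
\item Assumption~6 (Dimension): $1\le d\le n^{1-\zeta}$.
\end{itemize}
With $m=2$, Assumption~5 is a dimension-free counterpart of Assumption~8 of
\cite{zhou2020}. Given overlap, it holds for $\pi=F(r^\top W)$ if $F$ has
$\lceil m\rceil$ bounded derivatives and $W$ is uniformly sub-Gaussian given $V$.
All constants below, and the meaning of ``large $n$'', depend only on
$(k,s,m,\zeta,\alpha,t,L)$.

\subsection{Level and power}

\begin{theorem}\label{t:up}
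The constants in Section~2 and a constant $C_4$ can be chosen so that, for large
$n$, the following holds for every model and law satisfying Assumptions~1--6. The
test rejects with probability at most $\alpha$ if $\Delta=0$, and with probability
at least $1-\alpha$ if $\Delta\ge C_4\Ru$.
\end{theorem}

\subsection{The limit for all tests}

For a given model $(\Theta,\pi)$, consider all laws satisfying Assumptions~1--5.
Its separation radius is the infimum of those $\rho$ for which some test has level
$\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $\Delta\ge\rho$. The
test may depend on the model. Let $R_n$ be the supremum of this radius over models
with $d$ parameters. Theorem~\ref{t:up} gives $R_n\le C_4\Ru$.

\begin{theorem}\label{t:low}
Let $L\ge L_0(m,t)$ and let Assumption~6 hold. There is $c>0$ such that
$R_n\ge c\Rl$ for large $n$. The bound holds even if $Z_2$ is scalar, $W$ is known
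to be uniform, $Y$ is binary, $g=0$, and $E[Y(1)-Y(0)\mid W]=\tau(V)$.
\end{theorem}

The bounds (\ref{up}) and (\ref{low}) differ in one term, but they leave the order
$\rho_n$ at the same value of $d$.

\begin{theorem}\label{t:crit}
Under the conditions of Theorem~\ref{t:low}, $R_n=O(\rho_n)$ if and only if
$d=O(n^{\gamma^*})$, where
\[
\gamma^*=\begin{cases}
(2m+\kappa)/(2m+2), & s\ge(m+1)k/(4m),\\
1-\kappa/(2m), & k/4\le s\le(m+1)k/(4m),\\
1-(2-\kappa)/(2m), & s\le k/4.
\end{cases}
\]
Moreover, $R_n\asymp\rho_n+(d/n)^{(m+1)/2}$ if $s\ge(m+1)k/(4m)$ or $K_n=O(d)$.
\end{theorem}

\begin{table}[htbp]
\centering
\caption{The critical exponent for $m=2$ and $k=8$.}
\begin{tabular}{lccccccc}
\toprule
$s$ & $\to0$ & 1 & 2 & 3 & 4 & 6 & $\to\infty$\\
\midrule
$\gamma^*$ & 1 & 5/6 & 3/4 & 4/5 & 7/9 & 3/4 & 2/3\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
With $K$ boxes, our test leaves a bias of order
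$\delta^m\min[1,\{(K+d)/n\}^{1/2}]$, to be compared with $K^{1/4}n^{-1/2}$. The
bias is flat for $K<d$ and for $K>n$. In between it grows like $K^{1/2}$, faster
than the tolerance. Theorem~\ref{t:low} shows that the resulting fall in the
critical dimension affects every test.
\end{remark}

\begin{remark}
For $m=2$, the models in Theorem~\ref{t:low} have partial derivatives in $r$ up to
order two that are continuous and bounded by an absolute constant. The term
$\delta^{m+1}$ is obtained with a single fixed direction of departure. Thus the
$n^{-1/2}$ local alternatives of \cite{zhou2020} can be undetectable once
$d/n^{2/3}\to\infty$.
\end{remark}

\section{Conclusion}

Under Assumptions~1--6, condition (\ref{crit}) characterizes when an unknown
parametric propensity score costs nothing in the rate for testing (\ref{null}).
Three limitations remain. The lower bounds concern least favourable models, which
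depend on $n$, and a particular model may tolerate more parameters. The test needs
the constants in the assumptions and searches exponentially large nets, so its
purpose is to establish the threshold. Finally, when $d$ is above the critical
dimension and $d=o(K_n)$, our bounds need not agree, and we do not determine the
exact rate there in general.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}
\setcounter{equation}{0}
\section*{Appendix}

\section{Preliminaries for the proofs}

\begin{itemize}
\item[(1)] We write $Pf$ for the expectation over a new observation,
$\pi_0=\pi(r_0)$, $a_0=a(r_0)$ and $\theta_*=r_0-\hat r$. Generic positive
constants are $c$ and $C$. All $O_p$ terms are uniform over models, laws and $d$.

\item[(2)] A random vector $\xi$ is called \emph{noise} if
$|\xi|=O_p(\sqrt{J/n})$ and $x^\top\xi=O_p(n^{-1/2})$ uniformly over nonrandom
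unit vectors $x$. Then $y^\top\xi=O_p(|y|/\sqrt n)$ for any $y$ independent of
$\xi$. A vector of dimension at most $CJ$ with $\|E\xi\xi^\top\|\le C/n$ is noise.

\item[(3)] Assumption~5 and Taylor's formula give, for $\hat r+\theta\in\Theta$
and $|u|=1$,
\begin{equation}\label{taylor}
\begin{gathered}
\|a(\hat r+\theta)-Q(\theta)\|_*\le C|\theta|^m,\\
\|u^\top\nabla_\theta\{a(\hat r+\theta)-Q(\theta)\}\|_*\le C|\theta|^{m-1}.
\end{gathered}
\end{equation}

\item[(4)] For i.i.d.\ vectors $G_1,\dots,G_N$ in $R^{d'}$, put
$\varpi=N^{-1}\log(2d')E\max_i|G_i|^2$. Symmetrization and the inequality of
\cite{rudelson1999} give
\begin{equation}\label{rud}
E\|\PP_NGG^\top-EGG^\top\|\le C\{(\varpi\|EGG^\top\|)^{1/2}+\varpi\}.
\end{equation}
If $\|u^\top G\|_*\le\sigma$ for all unit $u$, then
$E\max_i|G_i|^2\le N^{2/t}d'\sigma^2$.

\item[(5)] For independent uniform signs $S_i$ and
$F=\sum_{\mathcal I}F_{\mathcal I}\prod_{i\in\mathcal I}S_i$, Bonami's inequality
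\citep[Chapter~9]{odonnell2014} states that
$(EF^4)^{1/2}\le\sum_{\mathcal I}3^{|\mathcal I|}F_{\mathcal I}^2$.
\end{itemize}

\section{Proofs of the theorems}

\noindent\textbf{Proof of Theorem~\ref{t:up}.}
We use three propositions, which are proved in Section~A.3. Their $O_p$
statements, and those in this proof, are conditional on the pilot and uniform over
the event in Proposition~\ref{p:w}.

\begin{proposition}\label{p:w}
For large $n$, with probability at least $1-\alpha/2$ the pilot has the following
properties in both arms. There is $\vartheta$, determined by the pilot and $P$,
such that $|\theta_*|\le C\delta$ and $|\vartheta-\theta_*|\le C\delta^m$. Put
$A=Q(\vartheta)$. On a new fold, for any vectors $y_1,\dots,y_N$ computed without
the folds of Step~2,
\begin{equation}\label{weak}
|\PP_N\{y(\hat A-A)\}|=O_p\{(\PP_N|y|^2/n)^{1/2}\}.
\end{equation}
\end{proposition}

\begin{proposition}\label{p:b}
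Let $e=a_0-A$. If $J\le n$, then
\[
|\PP_2(\hat\gamma e\phi)-\PP_1(DYe\phi)|=O_p\bigl(\delta^m\sqrt{(J+d)/n}\bigr).
\]
\end{proposition}

\begin{proposition}\label{p:d}
The error $\hat\beta-\beta$ is the sum of noise and a vector of norm
$O_p(\delta^m\min\{1,\sqrt{(J+d)/n}\})$.
\end{proposition}

With $J=h^{-k}\asymp\Ru^{\,-k/s}$, the definition of $\Ru$ gives
\begin{equation}\label{sizes}
J\le CK_n,\qquad \sqrt J/n\le C\Ru^2,\qquad
\delta^m\min\{1,\sqrt{(J+d)/n}\}\le C\Ru .
\end{equation}
Let $\Psi=P\{(\tau-\hat g)\phi\}$. Given $\hat g$, the two factors of $T_n$ are
independent. By Proposition~\ref{p:d} and $|\hat g|\le2$, each is $\Psi$ plus
noise plus a vector of norm $O_p(\Ru)$. The inner product of the two noise terms
is $O_p(\sqrt J/n)$. Hence
\begin{equation}\label{expand}
T_n=|\Psi|^2+O_p(|\Psi|\Ru+\Ru^2).
\end{equation}

Suppose that $\Delta=0$, so $\tau=g$. The piecewise Taylor approximation
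$g_h=\phi_0^\top\theta_h$ has uniform error at most $Ch^s$, and $|g_h|\le2$ for
large $n$. Since $k\ge2p$, the number of blocks of $\phi_0$ is
$h^{-p}\le\sqrt J\le Cn^{\kappa/2}$, where $\kappa/2<1$. By (\ref{rud}), the
matrix $\hat\Gamma=\PP_N\phi_0\phi_0^\top$ has $\|\hat\Gamma^{-1}\|\le2L$, and is
invertible, with probability tending to one. Also
\[
\hat\beta_0-\hat\Gamma\theta_h=\{\hat\beta_0-P(g\phi_0)\}+P\{(g-g_h)\phi_0\}
-(\PP_N-P)(g_h\phi_0).
\]
This has norm $O_p(\Ru)$ by Proposition~\ref{p:d} and (\ref{sizes}). The
projection defining $\hat g$ cannot increase the Lebesgue distance to $g_h$. Thus
$|\Psi|\le C\|g-\hat g\|_2=O_p(\Ru)$ and $T_n=O_p(\Ru^2)$. Choose $C_3$ so that
the conditional rejection probability is at most $\alpha/2$.

For any law, let $\Pi$ be the $L_2(P)$ projection onto the span of $\phi$. The
function $\hat g$ lies in this span and depends on $X$ only. Therefore
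\[
L^{1/2}|\Psi|\ge\|\Pi\tau-\hat g\|_2\ge\|\tau-\hat g\|_2-Ch^s\ge\Delta-C\Ru .
\]
By (\ref{expand}), the conditional power is at least $1-\alpha/2$ when
$\Delta\ge C_4\Ru$ and $C_4$ is large. Adding the failure probability of the pilot
completes the proof. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem~\ref{t:low}.}
Let $W=(V,Z_2)$ be uniform on $[0,1]^{k+1}$. From the binary digits of $Z_2$
obtain a uniform vector $\omega\in\{-1,1\}^d$ and an independent uniform variable
$U$. Let $\mathcal A=\{v:v_k<1/2\}$. Put $\eta=c_0\delta$ and
$\varepsilon=\eta^m$, where $c_0\le1/8$ will be small. The constants $C$ in this
proof do not depend on $c_0$.

Let $\chi(x)=\chi_0(|x|^2)$ for a fixed smooth $\chi_0$, with $0\le\chi\le1$,
$\chi(0)=1$, and $\chi(x)=0$ for $|x|\ge1/5$. Given points $r_1,\dots,r_M$ and
sign-valued functions $c_1,\dots,c_M$ of $(V,U)$, define a model on
$\Theta=\{|r|<1/4\}$ by
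\begin{equation}\label{model}
2\pi(w,r)-1=\begin{cases}
\varepsilon\sum_{j=1}^M\chi\{(r-r_j)/\eta\}c_j(w), & v\in\mathcal A,\\
\frac14\sin(r^\top\omega), & v\notin\mathcal A.
\end{cases}
\end{equation}

\begin{proposition}\label{p:m}
If $|r_j|\le\eta$ and the $r_j$ are $\eta/2$-separated, then (\ref{model})
satisfies Assumptions~2, 4 and~5 with a constant $L_0(m,t)$.
\end{proposition}

Let $S=2D-1$ and $Y\in\{-1,1\}$. With respect to the uniform law of $(W,S,Y)$,
consider the densities
\begin{equation}\label{dens}
\begin{cases}
\{1+\varepsilon Sc(W)\}\{1+Yu(W)\}+SY\psi(V), & V\in\mathcal A,\\
1+\frac14S\sin(r^\top\omega), & V\notin\mathcal A,
\end{cases}
\end{equation}
where $|u|\le1/2$, $|\psi|\le1/4$, and $u,\psi$ vanish off $\mathcal A$. For
$(r,c)=(r_j,c_j)$ the propensity score is $\pi(\cdot,r_j)$. On $\mathcal A$ we
have $E(Y\mid W,S)=u+S\psi/(1+\varepsilon Sc)$. So (\ref{dens}) arises from
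unconfounded binary potential outcomes with
\[
E[Y(1)-Y(0)\mid W]=2\psi(V)/(1-\varepsilon^2).
\]
In particular, $\psi=0$ gives a null law for every $u$.

Fix a nonzero smooth $H$, supported inside $(0,1)^k$, with $|H|\le1/2$ and
$\int H\,dv_k=0$. For even $1/h$, tile $\mathcal A$ by cubes $I$ of side $h$, and
let $H_I$ be $H$ translated and rescaled to $I$, with unchanged height. If
$\psi=\lambda\sum_I\pm H_I$, then $g=0$ and $\Delta\asymp\lambda$. Assumption~3
holds when $\lambda/h^s$ is small enough.

For each term of $\Rl$ we give a null mixture and an alternative mixture whose
$L_1$ distance is at most $1-2\alpha$ when $c_0$ is small and $n$ is large. No
test can then have both errors at most $\alpha$.

\smallskip\emph{The term $\rho_n$.}
Take $M=1$, $u=0$ and $h^s\asymp\rho_n$. Under the alternative use
$\lambda=c_0\rho_n$ and independent uniform signs. If $\varsigma,\varsigma'$ are
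two independent sign vectors, the chi-square divergence from the null is
\[
E\Bigl(1+\frac{\lambda^2h^k\int H^2}{1-\varepsilon^2}
\sum_I\varsigma_I\varsigma_I'\Bigr)^n-1
\le e^{Cn^2\lambda^4h^k}-1\le e^{Cc_0^4}-1 .
\]

\smallskip\emph{The term $\delta^{m+1}$.}
By a volume comparison there are $M=2^d$ points as in Proposition~\ref{p:m}. Let
the $c_j$ be independent signs formed from the digits of $U$. Take $h=1/2$ and
$\bar H=\sum_IH_I$. At $(r_j,c_j)$, let $p_{0j}$ have
$(u,\psi)=(\eta\bar Hc_j,0)$ and let $p_{1j}$ have
$(u,\psi)=(0,\varepsilon\eta\bar H)$.

Then $p_{0j}-p_{1j}=\eta Y\bar Hc_j$. Hence
$p_{0j}^{\otimes n}-p_{1j}^{\otimes n}$ has mean zero over the $n$ values of
$c_j$, and it involves no other $c_{j'}$. These $M$ differences are therefore
orthogonal. Since $\int p_{ij}^2\le1+C\eta^2$,
\[
\Bigl\|\frac1M\sum_j(p_{0j}^{\otimes n}-p_{1j}^{\otimes n})\Bigr\|_{L_1}^2
\le4\cdot2^{-d}(e^{Cc_0^2d}-1).
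\]
This tends to zero with $c_0$, uniformly in $d$. Here
$\Delta\asymp(c_0\delta)^{m+1}$. The same bound holds for any smaller multiple of
$\bar H$.

\smallskip\emph{The third term.}
Call it $\varrho$. We may assume $\varrho\ge\max(\rho_n,\delta^{m+1})$. Put
$K=\varrho^{-k/s}\le n^2$. The definition of $\varrho$ and $\varrho\ge\rho_n$ give
\begin{equation}\label{rho}
K^{3/2}\le n^3\varrho^6\le K^2\delta^{2m}.
\end{equation}
Thus $K\ge\delta^{-4m}$, which forces $d\ge n^{1-1/m}\to\infty$. We also have
$n\delta^{2m}\le K$. Otherwise (\ref{rho}) and $\varrho\ge\delta^{m+1}$ would give
$n\delta^6<1$, while $K\ge\delta^{-4m}$ would give $n\delta^{6m}>1$, a
contradiction.

Take $h^s\asymp\varrho$. Let $\Lambda$ be the least odd integer not below
$\delta^{2m}/\varrho^2\ge1$, and give each observation the label
$l=\lceil\Lambda U\rceil$. For sign arrays $c=\{c_I(l)\}$ and $\xi=\{\xi_I(l)\}$,
use in (\ref{dens}), on the cube $I$,
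\[
c(W)=c_I(l),\qquad u(W)=H_I(V)\xi_I(l).
\]
The null density $p_0(r,c,\xi)$ has $\psi=0$. The alternative density
$p_1(r,c,\xi)$ has $\psi=\varepsilon\sum_I\mu_IH_I$, where
\begin{equation}\label{reflect}
\mu_I=-\mu\,\operatorname{sign}\sum_{l=1}^\Lambda c_I(l)\xi_I(l),\qquad
\mu=2E\Bigl|\frac1\Lambda\sum_{l=1}^\Lambda w_l\Bigr|,
\end{equation}
and the $w_l$ are independent uniform signs. In each cube, the effect opposes the
accidental correlation between the propensity score and the baseline. Khintchine's
inequality gives $\Lambda^{-1/2}\le\mu\le2\Lambda^{-1/2}$. So every alternative
has $\Delta\asymp c_0^m\varrho$, and satisfies Assumption~3 when $c_0$ is small.

\begin{proposition}\label{p:kl}
Let $r$ be uniform on $\{\pm\eta/\sqrt d\}^d$, and let all entries of $c$ and
$\xi$ be uniform signs, all independent. Put
$\bar p_i=E\,p_i(r,c,\xi)^{\otimes n}$. If $nh^k\varepsilon^2\le1$, then
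\[
\mathrm{KL}(\bar p_1,\bar p_0)\le Cn^3h^{2k}\varepsilon^4\Lambda^{-3}.
\]
\end{proposition}

The condition holds for small $c_0$ because $n\delta^{2m}\le K$. By (\ref{rho}),
the divergence is at most
$Cc_0^{4m}n^3\varrho^6/(K^2\delta^{2m})\le Cc_0^{4m}$.

It remains to realize these mixtures within one model with $d$ parameters. Draw
$M=\lceil e^{d/8}\rceil$ independent copies $(r_j,c_j)$ of $(r,c)$. By Hoeffding's
inequality, the $r_j$ fail to be $\eta/2$-separated with probability at most
$M^2e^{-d/3}=o(1)$. For fixed $\xi$, the density $q=1+Yu$ is at least $1/2$ and
does not depend on $(r,c)$, and $\int p_i^2/q\le1+C\eta^2$. The Cauchy--Schwarz
inequality and the independence of the draws give
\[
E\Bigl\|\frac1M\sum_jp_i(r_j,c_j,\xi)^{\otimes n}
-E_{r,c}\,p_i(r,c,\xi)^{\otimes n}\Bigr\|_{L_1}
\le\bigl(e^{Cc_0^2d}/M\bigr)^{1/2}=o(1).
\]
Average this over $\xi$. It follows that some separated choice of the $(r_j,c_j)$
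makes both mixtures over $(j,\xi)$ lie within $o(1)$ of the corresponding
$\bar p_i$. Use that choice in (\ref{model}) and apply Pinsker's inequality.
\hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem~\ref{t:crit}.}
Put $(x_1,x_2,x_3)=\delta^{2m}K_n^{-1/2}(d,K_n,n)$. Then
\begin{align*}
\Ru/\rho_n&=1+x_1^{1/2}+\min\{x_3^{1/2},x_2^{s/(2s+k)}\},\\
\Rl/\rho_n&=1+x_1^{1/2}+\min\{x_3^{1/2},x_2^{s/(6s+2k)}\}.
\end{align*}
Each is bounded exactly when $x_1+\min(x_2,x_3)$ is bounded, which is
(\ref{crit}). Solving for $d$ gives the exponent
\[
\min\Bigl\{\frac{2m+\kappa}{2m+2},\ 1-\frac{\min(\kappa,2-\kappa)}{2m}\Bigr\}.
\]
The first entry is the minimum exactly when $\kappa\le2m/(2m+1)$, that is, when
$s\ge(m+1)k/(4m)$. Also $\kappa\le1$ exactly when $s\ge k/4$. This gives
$\gamma^*$.

If $K_n=O(d)$, then $x_2=O(x_1)$. If $d<K_n\le n^{2m/(2m+1)}$, then $x_2\le1$. In
both cases the two ratios have order $1+x_1^{1/2}$, which proves the last claim.
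\hfill$\Box$

\section{Proofs of the propositions}

\noindent\textbf{Proof of Proposition~\ref{p:w}.}
\emph{The pilot.} Since $|\pi(r)-\pi(r')|\le|a(r)-a(r')|$, we have
$\|\pi(r)-\pi(r')\|_2\le L|r-r'|$. Let $r'$ be a net point within $\delta$ of
$r_0$, and let $r$ be a net point with $x=|r-r_0|\ge2L^2\delta$. The loss
difference $\{D-\pi(r)\}^2-\{D-\pi(r')\}^2$ is bounded by one. Its mean is at
least $x^2/(2L^2)$ and its variance is at most $16L^2x^2$. By Bernstein's
inequality, $\hat r=r$ has probability at most $e^{-cNx^2}$. At most $(2j+3)^d$
net points lie within $(j+1)\delta$ of $r_0$. So, for a large integer $C_0$,
\[
P(|\theta_*|>C_0\delta)\le\sum_{j\ge C_0}\{(2j+3)e^{-cj^2}\}^d\le\alpha/4 .
\]

Assumption~4 and (\ref{taylor}) imply $\|u^\top b\|_2\ge|u|/L$. Hence the
eigenvalues of $\Sigma=P(Dbb^\top)$ lie in $[L^{-3},L^2]$. Put
$\nu=(\zeta-2/t)/4>0$. By (\ref{rud}), with probability tending to one we have
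$\|\Omega\|\le C$ and $\|I_d-\Omega\Sigma\|\le n^{-\nu}/2$. Condition on these
events for both arms.

\emph{The mean.} Let $\vartheta_j=E\hat\vartheta_j$. Independence of the copies
gives $E\hat Q_j=Q(\vartheta_j)$. As $P\{b(1-Da_0)\}=0$,
\[
\vartheta_{j+1}=\vartheta_j+\Omega P[Db\{a_0-Q(\theta_*)\}]
+\Omega P[Db\{Q(\theta_*)-Q(\vartheta_j)\}].
\]
Thus, whenever $|\vartheta_j-\theta_*|\le C_0\delta$,
\[
|\vartheta_{j+1}-\theta_*|\le(\|I_d-\Omega\Sigma\|+C\delta)|\vartheta_j-\theta_*|
+C\delta^m\le n^{-\nu}|\vartheta_j-\theta_*|+C\delta^m .
\]
Since $\delta^m=o(\delta)$, the condition holds for all $j$ by induction. Take
$j_*=\lceil m/(2\nu)\rceil$ and $\vartheta=\vartheta_{j_*}$. Because
$n^{-m/2}\le\delta^m$, we obtain $|\vartheta-\theta_*|\le C\delta^m$. The number
of folds used is bounded in terms of $\ell$ and $j_*$.

\emph{The covariance.} We show by induction that
$\|\mathrm{Cov}(\hat\vartheta_j)\|\le C/n$ for $j\le j_*$. Suppose this holds at
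$j$. Then $E|\hat\vartheta_j|^2\le C\delta^2$. Telescoping gives
\begin{equation}\label{tele}
\hat Q_j-Q(\vartheta_j)=\sum_{i=1}^\ell G_i^\top(\hat\vartheta_j^{(i)}-\vartheta_j),
\end{equation}
where
\[
G_i^\top u=\sum_{i'=i}^\ell\frac1{i'!}\nabla^{i'}a(\hat r)
[\hat\vartheta_j^{(1)},\dots,\hat\vartheta_j^{(i-1)},u,\vartheta_j,\dots,\vartheta_j].
\]
The function $G_i$ depends only on the earlier copies. Given these,
$\|G_i^\top u\|_*\le\sigma_i|u|$ with
$\sigma_i=C\prod_{i'<i}|\hat\vartheta_j^{(i')}|$, and $E\sigma_i^2\le C$.

For a unit vector $u$, the variable $u^\top(\hat\vartheta_{j+1}-\vartheta_{j+1})$
equals
\[
u^\top(\hat\vartheta_j^{(1)}-\vartheta_j)
-P[u^\top\Omega bD\{\hat Q_j-Q(\vartheta_j)\}]
+(\PP_N-P)\{u^\top\Omega b(1-D\hat Q_j)\}.
\]
Each term has second moment at most $C/n$. For the first this is the induction
hypothesis. For the second use (\ref{tele}) and
$|P(u^\top\Omega bDG_i)|\le C\sigma_i$. For the third use H\"older's inequality,
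$t\ge4$ and $E\|\hat Q_j\|_*^2\le C$. This completes the induction.

Finally apply (\ref{tele}) at $j_*$. The matrix $\PP_N(yG_i^\top)$ is independent
of the $i$th copy, and its squared Frobenius norm is at most
$\PP_N|y|^2\,\|\PP_NG_iG_i^\top\|$. By (\ref{rud}),
$E\|\PP_NG_iG_i^\top\|\le CE\sigma_i^2\le C$. The covariance bound now gives
(\ref{weak}). \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{p:b}.}
By Proposition~\ref{p:w}, we can fix $C_1$ so that $e=\delta^mf_{z_*}$ for some
$z_*\in\mathcal Z$ that is nonrandom given the pilot. We have $f_0=0$, and
(\ref{taylor}) gives $\|f_z-f_{z'}\|_*\le C|z-z'|$. Hence $\|f\|_*\le C$ for
$f\in\mathcal F_j$. Also $\log|\mathcal F_j|\le Cdj$.

\emph{Discarded boxes.} For $f\in\mathcal F_j$ we have $E\sigma_I(f)\le C_2$,
which defines $C_2$. Since $t\ge4$, $\mathrm{Var}\,\sigma_I(f)\le CJ/n$. For every
$\gamma$, $|\mathcal B_I(\gamma,f)|^2\le C\sigma_I(f)^2/J$. On the event
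$\sigma_I>2C_2$ we have $\sigma_I\le2(\sigma_I-E\sigma_I)$. So, for each fixed $f$,
\begin{equation}\label{discard}
E\sum_{I:\,\sigma_I(f)>2C_2}\sup_\gamma|\mathcal B_I(\gamma,f)|^2\le CJ/n .
\end{equation}

\emph{Retained boxes.} Pair the $i$th observations of the two folds, with
covariates $W_i$ and $W_i'$. Let $\gamma^\circ_i=E(DY\mid W=W_i')$. Condition on
the unordered pairs $\{W_i,W_i'\}$, which determine every $\sigma_I(f)$. Let $x$
be a unit vector supported on the blocks retained for $f$. Then
$N\sum_Ix_I^\top\mathcal B_I(\gamma^\circ,f)$ is a sum of independent centred
terms. The $i$th is bounded by $|fx^\top\phi|(W_i)+|fx^\top\phi|(W_i')$. The
squares of these bounds sum to at most $CN\sum_I|x_I|^2\sigma_I(f)\le CN$.

Hoeffding's inequality and a $1/2$-net of the unit sphere now give
\[
P\Bigl(\sum_{I:\,\sigma_I(f)\le2C_2}|\mathcal B_I(\gamma^\circ,f)|^2>y/n\Bigr)
\le e^{CJ-cy}.
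\]
Take $y$ to be a large multiple of $j(J+d)$, and sum over $f\in\mathcal F_j$ and
$j$. This yields
$\mathcal C(\hat\gamma)\le\mathcal C(\gamma^\circ)=O_p(\sqrt{(J+d)/n})$.

\emph{Chaining.} Approximate $z_*$ by its nearest point in each $\mathcal Z_j$.
This gives $f_{z_*}=\sum_j2^{-j}f_{(j)}+\tilde f$, with nonrandom
$f_{(j)}\in\mathcal F_j$ and $\|\tilde f\|_*\le C/n$. In the norm of
$\{\mathcal B_I(\hat\gamma,f_{z_*})\}_I$, the retained boxes contribute at most
$\sum_j2^{-j}j^{1/2}\mathcal C(\hat\gamma)$. By (\ref{discard}), the discarded
boxes contribute at most $C\sqrt{J/n}$ in expectation. The remainder $\tilde f$
contributes $O_p(\sqrt J/n)$. Multiplying by $\delta^m$ proves the claim.
\hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{p:d}.}
It suffices to treat one arm, whose target is $\beta^{\rm tr}=P(Da_0Y\phi)$. Note
that $\|e\|_*\le C\delta^m$, $\|A\|_*\le C$ and $\|P\phi\phi^\top\|\le L$. If
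$J>n$, then
\[
\hat\beta^{\rm tr}-\beta^{\rm tr}=(\PP_1-P)(DAY\phi)+\PP_1\{DY\phi(\hat A-A)\}
-P(DYe\phi).
\]
The first term is noise. So is the second, by (\ref{weak}) applied with
$y=DY\phi$ and with $y=DYx^\top\phi$. The third has norm at most $C\delta^m$.

If $J\le n$, the identity $1-DA=\pi_0e+A(\pi_0-D)$ gives
\begin{align*}
\hat\beta^{\rm tr}-\beta^{\rm tr}
={}&(\PP_1-P)(Da_0Y\phi)+\PP_1\{DY\phi(\hat A-A)\}\\
&-\PP_2\{\hat\gamma\hat aD\phi(\hat A-A)\}+\PP_2\{\hat\gamma\hat aA(\pi_0-D)\phi\}\\
&+\{\PP_2(\hat\gamma e\phi)-\PP_1(DYe\phi)\}
+\PP_2\{\hat\gamma(\hat a\pi_0-1)e\phi\}.
\end{align*}
The first three terms are noise, as before. Given the first fold and the
covariates of the second, the fourth is an average of independent centred vectors.
Its second moment matrix is at most $CN^{-1}P(A^2\phi\phi^\top)$, so it is noise
too. The fifth is bounded by Proposition~\ref{p:b}.

For the last term, put $\tilde e=(\hat a\pi_0-1)e$. Since
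$\|\hat a\pi_0-1\|_*\le\|\hat a-a_0\|_*\le C\delta$, we have
$E(\tilde e^2\mid V)\le C\delta^{2m+2}$. The expected squared norm of this term is
at most
\[
CJ\sum_IE\{\PP_2(1_I|\tilde e|)\}^2\le C\delta^{2m+2}(1+J/n)\le C\delta^{2m}d/n .
\]
This proves the proposition. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{p:m}.}
The bumps have disjoint supports, so $|2\pi-1|\le1/4$. For a unit vector $u$ and
$r\in\Theta$,
\[
E\{\cos(r^\top\omega)(u^\top\omega)^2\}
\ge1-\tfrac12E\{(r^\top\omega)^2(u^\top\omega)^2\}\ge1-\tfrac32|r|^2\ge\tfrac12 .
\]
Integrate along the segment from $r'$ to $r$, with $u$ its direction, and apply
the Cauchy--Schwarz inequality. This gives
$\|\sin(r^\top\omega)-\sin(r'^\top\omega)\|_2\ge|r-r'|/2$, and Assumption~4
follows.

By Khintchine's inequality, the directional derivatives of $\sin(r^\top\omega)$ of
each fixed order have all moments given $V$ bounded independently of $d$. The
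$j$th derivative of the bump part has operator norm at most $C\eta^{m-j}$. For
$j\le\ell$, its increments are therefore at most
\[
C\eta^{m-j}\min(1,|r-r'|/\eta)\le C|r-r'|^{m-\ell}.
\]
The chain rule and H\"older's inequality transfer these bounds to $1/\pi$ and
$1/(1-\pi)$, which gives Assumption~5. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{p:kl}.}
Condition on which observations fall in each cube and which fall outside
$\mathcal A$. This allocation has the same law under both mixtures. Given it, the
groups are independent, and the group outside $\mathcal A$ has the same law under
both. So the divergence is at most the sum of the expected chi-square divergences
of the cubes.

Fix a cube containing $n_I$ observations, and drop the subscript $I$ from $c$ and
$\xi$. Write
\[
c_i=c(l_i),\qquad \xi_i=\xi(l_i),\qquad B_i=Y_iH_I(V_i),\qquad
q_i=1+\xi_iB_i\in[\tfrac12,\tfrac32].
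\]
The density of observation $i$ is $q_i+\varepsilon S_ic_iq_i$ under the null, and
$q_i+\varepsilon S_i(c_iq_i+\mu_IB_i)$ under the alternative. Let $p_{0\xi}$ and
$p_{1\xi}$ be the joint densities averaged over $c$. Then
\begin{equation}\label{diff}
p_{1\xi}-p_{0\xi}=\sum_{\mathcal I\subset\{1,\dots,n_I\}}
\varepsilon^{|\mathcal I|}F_{\mathcal I}
\prod_{i\in\mathcal I}S_i\prod_{i\notin\mathcal I}q_i ,
\end{equation}
where
\[
F_{\mathcal I}=E_c\Bigl\{\prod_{i\in\mathcal I}(c_iq_i+\mu_IB_i)
-\prod_{i\in\mathcal I}c_iq_i\Bigr\}.
\]
Clearly $F_\emptyset=0$. Replacing $c$ by $-c$ changes the sign of $\mu_I$, so
$F_{\mathcal I}=0$ for odd $|\mathcal I|$. Given $\xi$, the variables
$w_l=c(l)\xi(l)$ are independent uniform signs. Let $E_q$ be expectation under the
density $q_\xi=\prod_iq_i$. Under it, the labels are independent and uniform, and
the $S_i$ are uniform signs independent of everything else.

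\emph{Order two.} By (\ref{reflect}), $E_c(c_i\mu_I)=-\xi_i\mu^2/2$. Since
$\xi_iq_i=\xi_i+B_i$,
\[
F_{\{i,j\}}=-\frac{\mu^2}2\{(\xi_i+B_i)B_j+(\xi_j+B_j)B_i\}+\mu^2B_iB_j
=-\frac{\mu^2}2(\xi_iB_j+\xi_jB_i).
\]
The term $B_iB_j$, which an ordinary quadratic test would detect, cancels exactly.

Now multiply $\xi_i$ in the last expression by the indicator that some observation
other than $i,j$ has label $l_i$, and do the same for $\xi_j$. This leaves the
average of (\ref{diff}) over $\xi$ unchanged. Indeed, when the indicator is zero,
$\xi(l_i)$ does not occur in the remaining product and averages to zero. Keep the
notation $F_{\{i,j\}}$ for the modified coefficient, and call the modified sum
$G_\xi$. Then
\begin{equation}\label{two}
E_qF_{\{i,j\}}^2\le C\mu^4(n_I-2)/\Lambda\le C(n_I-2)\Lambda^{-3}.
\end{equation}

\emph{Order $j\ge4$.} Expand $F_{\mathcal I}$ with $|\mathcal I|=j$. Each of its
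$2^j-1$ terms is at most $C^j|E_c(\mu_I^{\,i}\prod_{l\in\mathcal L}w_l)|$ in
absolute value. Here $i\ge1$, and $\mathcal L$ is the set of labels occurring an
odd number of times among the other $j-i$ observations. There are three cases.
\begin{itemize}
\item If $i\ge3$, the expectation is at most $\mu^i\le2^j\Lambda^{-3/2}$ in
absolute value.
\item If $i=2$, it equals $\mu^21\{\mathcal L=\emptyset\}$, and
$\mathcal L=\emptyset$ has probability at most $1/\Lambda$.
\item If $i=1$, it is $-\mu$ times the Fourier coefficient of
$\operatorname{sign}\sum_lw_l$ at $\mathcal L$. Conditioning on all but three of
the labels shows that each value of $\mathcal L$ has probability at most
$6/\Lambda^2$. By Parseval's identity, the mean square is at most
$6\mu^2/\Lambda^2$.
\end{itemize}
Consequently
\begin{equation}\label{four}
E_qF_{\mathcal I}^2\le C^j\Lambda^{-3}.
\end{equation}

\emph{The divergence.} The map $(x,y)\mapsto x^2/y$ is convex. So the chi-square
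divergence of the cube is at most
\[
E_\xi\int G_\xi^2/p_{0\xi}=E_\xi E_q\{(G_\xi/q_\xi)^2\,q_\xi/p_{0\xi}\}.
\]
We have $p_{0\xi}/q_\xi=E_c\prod_i(1+\varepsilon S_ic_i)$. By Jensen's inequality,
the average of $(q_\xi/p_{0\xi})^2$ over the $S_i$ is at most
$(1+C\varepsilon^2)^{n_I}$. Apply the Cauchy--Schwarz and Bonami inequalities in
the $S_i$, and then (\ref{two}) and (\ref{four}). The divergence of the cube is at
most
\[
C\Lambda^{-3}(1+C\varepsilon^2)^{n_I}\Bigl\{\varepsilon^4\binom{n_I}3
+\sum_{j\ge4}\binom{n_I}j(C\varepsilon^2)^j\Bigr\}.
\]

The count $n_I$ is binomial with mean $\bar n=nh^k$, so
$E\{x^{n_I}\binom{n_I}j\}\le e^{(x-1)\bar n}(x\bar n)^j/j!$ for $x\ge1$. Since
$\bar n\varepsilon^2\le1$, the expectation of the last display is at most
\[
C\Lambda^{-3}(\bar n^3\varepsilon^4+\bar n^4\varepsilon^8)
\le C\Lambda^{-3}\bar n^3\varepsilon^4 .
\]
Summing over the $h^{-k}/2$ cubes proves the proposition. \hfill$\Box$

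\end{document}
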